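# Smoothed Complexity of Finite-Difference and Regularization Methods for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The finite-difference method of Barbosa, Lopes, Santos, Serra and Silva reaches an $\epsilon$-Pareto-critical point of $m$ functions of $n$ variables in $\mathcal O(mn\epsilon^{-2})$ evaluations when the gradients are Lipschitz continuous and one objective is bounded below. We prove that, under the same assumptions and for fixed $m$ and $n$, its smoothed complexity is subpolynomial. We add to the objectives an explicit multiscale random function of arbitrarily small $C^2$ norm. The expected cost of solving the perturbed problem is then $\mathcal O(\epsilon^{-\eta})$ for every $\eta>0$, even if the starting point is chosen from a bounded set after the perturbation is known. More generally, for objectives and multiscale perturbations of Hölder smoothness $\nu\ge p+1$, descent methods of order $p$ with iterates in a bounded set have smoothed complexity exponent at most $1/p-1/(\nu-1)$. This exponent is optimal for $\nu\le\min\{m,n\}+1$. The constants depend on the dimensions and on the size of the perturbation.

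## 1 Introduction

A method for minimizing a smooth nonconvex function $f:\mathbb R^n\to\mathbb R$ is usually judged by the work it needs to obtain $\|\nabla f(x)\|\le\epsilon$. For steepest descent this is $\mathcal O(\epsilon^{-2})$ iterations, and the exponent is sharp even for $n=1$ [5]. The slow examples, however, are fragile. Cover a bounded region by $\mathcal O(\epsilon^{-n})$ cubes of side $\epsilon$ and add a random linear term to $f$. Each cube then contains an $\epsilon$-critical point with probability $\mathcal O(\epsilon^n)$, which leaves no room for a long run of short steps. Measuring the expected cost after a small random perturbation of an arbitrary instance is the smoothed analysis of Spielman and Teng [16].

Here we carry out such an analysis for the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m). \tag{1}$$

The steepest descent method for (1) was studied in [9], and its $\mathcal O(\epsilon^{-2})$ complexity was established in [10]. Sampaio [14] obtained a matching oracle lower bound in high dimension. Regularization methods of higher order were analyzed in [4]. Building on the scalar method of Grapiglia [11], Barbosa et al. [1] replaced gradients by forward differences and proved a bound of $\mathcal O(mn\epsilon^{-2})$ evaluations. The runs in their experiment are far shorter than this bound suggests. They also observed that a few starting points make steepest descent unusually slow, and left the cause open.

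The scalar argument does not extend to (1). Pareto-critical points typically form a set of positive dimension, which may contain degenerate points that survive every small smooth perturbation. The study of this set by singularity theory goes back to Smale [15]. Generic linear perturbations of scalar semialgebraic problems are treated in [7]. We know of no earlier smoothed complexity bound for multiobjective descent methods.

We obtain the following results, for fixed $m$ and $n$. Criticality always refers to the perturbed problem.

- Under the assumptions of [1], their method has smoothed complexity $\mathcal O(\epsilon^{-\eta})$ for every $\eta>0$ (Corollary 1). The same is true of methods of order $p$ when the $p$-th derivatives are Lipschitz continuous and one objective is bounded below.
- If the objectives and the perturbation have smoothness $\nu\ge p+1$ and the iterates stay in a bounded set, the exponent is at most
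$$\chi:=\frac1p-\frac1{\nu-1} \tag{2}$$
(Theorem 1). Matérn Gaussian fields are among the admissible perturbations. For $p=1$ and the common choice $\nu=5/2$, the exponent is $1/3$.
- The exponent (2) is optimal when $\nu\le\min\{m,n\}+1$ (Theorem 2). The same mechanism produces starting points that need $\Omega(\epsilon^{-2/3})$ iterations on the test problem of [1] (Proposition 1).

In the upper bounds, the supremum over starting points and over inexact directions is taken inside the expectation.

The proof combines Yomdin's approach to nearly critical values through Taylor polynomials [18], the decomposition theorem of Kurdyka and Parusiński [12], and a moment argument modeled on Berman's local nondeterminism [2]. The step that links them is to fix the Pareto multiplier up to a small *relative* error. This costs only a small power of $1/\epsilon$. It makes the relevant pairs of points and gradients nearly $n$-dimensional, as in the scalar case, without any constraint qualification.

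Section 2 fixes the notation and the perturbation model. Section 3 contains the geometric and probabilistic estimates. Section 4 proves the upper bounds, and Section 5 the lower bounds.

## 2 Preliminaries and Notations

Let $\mathcal I:=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex, and let $\mathbf 1:=(1,\dots,1)$. Vectors are compared componentwise. The criticality measure of a $C^1$ map $H:\mathbb R^n\to\mathbb R^m$ is

$$\omega_H(x):=\min_{\lambda\in\Delta_m}\|JH(x)^T\lambda\|.$$

Throughout, $p\ge1$ is an integer, $\nu\ge p+1$ is real, and $q:=\lceil\nu\rceil-1$. We write $[H]_\nu$ for the Hölder constant, with exponent $\nu-q\in(0,1]$, of the derivatives of order $q$, and $\|H\|_\nu:=\|H\|_{C^q}+[H]_\nu$. Thus $[H]_2<\infty$ means that the gradients are Lipschitz continuous. Norms are taken over $\mathbb R^n$ unless a set is indicated.

**Definition 1** Fix $\alpha,\gamma>0$. A finite or infinite sequence $(x_k)_{k\ge1}$ is a *descent sequence of order $p$* for $H$ if there are numbers $e_k\ge0$ and $\delta_k\ge\|x_{k+1}-x_k\|$ such that $e_1\le\gamma$ and

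$$H_i(x_{k+1})+e_{k+1}\le H_i(x_k)+e_k-\alpha\delta_k^{p+1},\qquad\forall i\in\mathcal I, \tag{3}$$

$$\omega_H(x_{k+1})\le\gamma\delta_k^p,\qquad e_{k+1}\le\gamma\delta_k^{p+1}. \tag{4}$$

The numbers $e_k$ accommodate the nonmonotone acceptance test of [1].

A *dyadic cube* $D$ is a closed cube of side $s=2^{-j}\le1$ with vertices in $s\mathbb Z^n$. Its center is $c_D$, and $3D$ is the concentric cube of side $3s$. Fix a smooth function $\psi$ equal to one on $[-\frac12,\frac12]^n$ and supported in $[-1,1]^n$, and put $\psi_D(x):=\psi((x-c_D)/s)$.

**Definition 2** A random function $G:\mathbb R^n\to\mathbb R$ is a *perturbation of smoothness $\nu$* if it has the following properties.

(P1) For $\nu'=2$ and for every $\nu'\in(2,\nu)$, each moment of $\|G\|_{\nu',U}$ is bounded uniformly over the unit dyadic cubes $U$.

(P2) For every dyadic cube $D$ of side $s$, one can write
$$G(x)=G_D(x)+\psi_D(x)\langle w_D,x-c_D\rangle,$$
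where $w_D\in\mathbb R^n$ is independent of $G_D$ and has density at most $Cs^{-n(\nu-1)}\log^{2n}(2/s)$. The constant $C$ and each moment of $s^{1-\nu}\|w_D\|$ are bounded uniformly in $D$.

The perturbed problem is $\tilde F:=F+G\mathbf 1$.

*Example 1* Let $\varsigma>0$, let the $u_D$ be independent and uniform on $[-1,1]^n$, and set

$$G(x):=\varsigma\sum_{j\ge0}\frac{2^{-j(\nu-1)}}{(j+1)^2}\sum_{D\text{ of side }2^{-j}}\psi_D(x)\langle u_D,x-c_D\rangle. \tag{5}$$

The inner sum has $\|\cdot\|_\nu$-norm $\mathcal O(2^{j(\nu-1)})$. Hence $\|G\|_\nu\le C\varsigma$ for every outcome, which gives (P1). Isolating one term gives (P2).

*Example 2* For $\nu>2$, let $G$ be the centered stationary Gaussian field with spectral density proportional to $(1+\|\xi\|^2)^{-\nu-n/2}$, that is, a Matérn field. Its paths have every smoothness $\nu'<\nu$, and its Cameron–Martin space is the Sobolev space of order $\nu+n/2$ [17]. Fernique's theorem [3] gives (P1). By scaling, the Sobolev norm of $\psi_D\langle w,\cdot-c_D\rangle$ is comparable to $s^{1-\nu}\|w\|$. Projecting $G$ onto this $n$-dimensional space of functions gives (P2), with $w_D$ Gaussian of covariance comparable to $s^{2(\nu-1)}I$.

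An event depending on $\epsilon$ holds *with overwhelming probability* if it fails with probability $\mathcal O(\epsilon^k)$ for every $k$. Probabilities and expectations of suprema over sequences are understood as outer ones.

We use two facts about semialgebraic families of sets. The coefficients of polynomials of bounded degree are regarded as parameters of the family, so the bounds do not depend on them.

(S1) The number of connected components is bounded uniformly in a semialgebraic family. Coordinate projections of its members have sections that again form a semialgebraic family, and each section is $C^2$ outside a null set [6].

(S2) For each $N$ there is $W$ with the following property. Every member of a semialgebraic family of subsets of $\mathbb R^N$ splits into a uniformly bounded number of pieces, such that any two points $a,b$ of a piece are joined inside it by a piecewise $C^1$ path of length at most $W\|a-b\|$ [12].

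## 3 Auxiliary results

We work with the following assumptions. For $\nu=2$ they are those of [1].

**A1.** *$[F]_\nu<\infty$.*

**A2.** *At least one $f_i$ is bounded below.*

For $\mu\in\Delta_m$ and $\kappa,\epsilon>0$, define

$$Z_H(\mu,\kappa,\epsilon):=\{x:\ \|JH(x)^T\lambda\|\le\epsilon\text{ for some }\lambda\in\Delta_m\text{ with }|\lambda_i-\mu_i|\le\kappa\mu_i\ \forall i\}.$$

Let $D$ be a dyadic cube of side $s$, let $P$ be the Taylor polynomial of degree $q$ of $H$ at $c_D$, and let $R:=H-P$. We call $H$ *regular on $D$* if, on $D$ and for all $i$,

$$|R_i|\le s^\nu,\qquad\|\nabla R_i\|\le s^{\nu-1},\qquad\operatorname{Lip}(\nabla R_i)\le s^{\nu-2}. \tag{6}$$

Adding an affine map does not affect regularity. In the next three lemmas, $C$ depends only on $m$, $n$ and $\nu$, unless stated otherwise.

The first lemma says that comparable values at nearly critical points fall into a few small clusters.

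**Lemma 1** *There is $\kappa_0=\kappa_0(m,n)>0$ with the following property. Let $H$ be regular on a cube $D$ of side $s$, and let $\kappa\le\kappa_0$ and $\epsilon\le s^{\nu-1}$. Then $D\cap Z_H(\mu,\kappa,\epsilon)$ splits into at most $C$ sets such that, whenever $x,x'$ lie in the same set and $H(x')\le H(x)$,*

$$\sum_i\mu_i\big(H_i(x)-H_i(x')\big)\le Cs^\nu. \tag{7}$$

*Proof* Take $W$ from (S2) with $N=n+m$, and put $\kappa_0:=1/(2W\sqrt{m+1})$. By (6), the set in question lies in $Z:=D\cap Z_P(\mu,\kappa_0,2s^{\nu-1})$. Apply (S2) to the image of $Z$ under the injective map

$$\Phi(x):=\big(2s^{\nu-1}x/\kappa_0,\ \mu_1P_1(x),\dots,\mu_mP_m(x)\big).$$

Along a path $x(t)$ in $Z$, the definition of $Z$ gives

$$\Big|\sum_i\mu_i\dot P_i\Big|\le2s^{\nu-1}\|\dot x\|+\kappa_0\sum_i\mu_i|\dot P_i|\le\kappa_0\sqrt{m+1}\,\|\dot\Phi\|.$$

Let $V$ be the left side of (7). Its terms are nonnegative, so $\|\Phi(x)-\Phi(x')\|\le V+Cs^\nu$. Integrating along the path provided by (S2), we get $V-2s^\nu\le\frac12(V+Cs^\nu)$, which proves (7). □

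The graph of the subdifferential of a semialgebraic function on $\mathbb R^n$ has dimension $n$ [8]. The next result is an approximate version of this fact that lets the multiplier vary.

**Lemma 2** *Let $P_1,\dots,P_m$ be polynomials of degree at most $q$, let $A,M\ge1$, and let $B,\kappa>0$. Let $\mathcal L$ be the set of $(x,\xi)\in[-A,A]^{2n}$ such that*

$$|P_i(x)|\le B\ \ \forall i,\qquad\xi=\sum_i(1+\tau_i)\nabla P_i(x)\ \text{ for some }\tau\in[-\kappa,\kappa]^m.$$

*Then $\mathcal L$ can be covered by $C(M^n+\kappa BM^{2n})$ cubes of side $1/M$, where $C$ may also depend on $A$.*

*Proof* Write $z=(x,\xi)$, and let $\pi_I$ be the projection onto the coordinates $z_I$, for $I\subset\{1,\dots,2n\}$. We first use a counting argument in the style of Vitushkin (see [18]).

Consider a randomly translated grid of mesh $1/M$. For each closed grid cube meeting $\mathcal L$, choose a face of least dimension meeting $\mathcal L$, possibly the cube itself. The relative boundary of this face misses $\mathcal L$. Hence its relative interior contains a connected component of the intersection of $\mathcal L$ with its affine hull. A face belongs to at most $2^{2n}$ cubes. By (S1), the number of cubes meeting $\mathcal L$ is therefore at most $C$ times the number of grid planes $\{z_I=\text{const}\}$ meeting $\mathcal L$. Averaging over translations, some grid has at most

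$$C\sum_IM^{|I|}\operatorname{vol}_{|I|}(\pi_I\mathcal L)$$

such cubes. The terms with $|I|\le n$ contribute at most $CM^n$. It suffices to show that $\operatorname{vol}(\pi_I\mathcal L)\le C\kappa B$ when $|I|=n+1$, because the same bound then follows for larger $I$ by Fubini's theorem.

By (S1), choose $x,\xi,\tau$ as semialgebraic functions on $\pi_I\mathcal L$. Outside a null set,
$$\sum_j\xi_j\,dx_j=\sum_i(1+\tau_i)\,dP_i,$$
and differentiation gives

$$\Omega:=\sum_jd\xi_j\wedge dx_j=\sum_id\tau_i\wedge dP_i.$$

Exterior multiplication by the symplectic form $\Omega$ is an isomorphism from the constant $(n-1)$-forms on $\mathbb R^{2n}$ onto the constant $(n+1)$-forms (the linear Lefschetz isomorphism). Consequently, on $\pi_I\mathcal L$, the volume form $dz_I$ is a fixed linear combination of the forms $d\tau_i\wedge dP_i\wedge dz_{I'}$ with $|I'|=n-1$.

Each of these is the Jacobian of a map $(\tau_i,P_i,z_{I'})$ into a box of volume $4\kappa B(2A)^{n-1}$. By (S1), the fibers of this map have at most $C$ isolated points. The area formula now bounds the integral of its absolute Jacobian by $C\kappa B$. □

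We can now estimate the effect of adding a linear function on one cube.

**Lemma 3** *Let $H$ be regular on a cube $D$ of side $s$, and put $H^w:=H+\langle w,\cdot-c_D\rangle\mathbf 1$. Let $v\in\mathbb R^m$, $B\ge1$, and let $M$ be a power of two with $\kappa B\le M^{-n}$ and $\epsilon\le s^{\nu-1}/M$. Let $N(w)$ be the number of dyadic subcubes of $D$ of side $s/M$ that meet*

$$\{x\in Z_{H^w}(\mu,\kappa,\epsilon):\ \mu_i|H_i^w(x)-v_i|\le Bs^\nu\ \ \forall i\}. \tag{8}$$

*Then*
$$\int_{\|w\|\le s^{\nu-1}}N(w)\,dw\le Cs^{n(\nu-1)}.$$

*Proof* Replacing $H$ by $s^{-\nu}H(c_D+s\,\cdot)$, we may assume that $s=1$ and $c_D=0$. Let $\|w\|\le1$, let $x\in D$ belong to (8) with multiplier $\lambda$, and put $\xi:=JP(x)^T\lambda$. Since $\kappa\le1/M$, (6) gives

$$\|\xi\|\le C,\qquad|\mu_i(P_i(x)-v_i)|\le CB,\qquad\|w+\xi+JR(x)^T\mu\|\le2/M.$$

Thus $(x,\xi)$ belongs to the set $\mathcal L$ of Lemma 2 for the polynomials $\mu_i(P_i-v_i)$, and this set is covered by $CM^n$ cubes of side $1/M$. The map $(x,\xi)\mapsto(x,-\xi-JR(x)^T\mu)$ is $C$-Lipschitz for $x\in D$. Hence all the pairs $(x,w)$ under consideration lie in $CM^n$ balls of radius $C/M$. Each ball involves at most $C$ subcubes and a set of $w$ of volume at most $CM^{-n}$. Summing over the balls proves the claim. □

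### 3.1 Chains of Nearly Critical Points

An *$(\epsilon,\varrho)$-chain* is a sequence $u_1,u_2,\dots$ with $\omega_{\tilde F}(u_l)\le\epsilon$ and $\tilde F(u_{l+1})\le\tilde F(u_l)-\varrho\mathbf 1$ for all $l$. The following lemma is the main estimate of the paper. It does not refer to any algorithm.

**Lemma 4** *Suppose that A1 holds and that $G$ is a perturbation of smoothness $\nu$. Fix $\eta,b>0$. With overwhelming probability, for every $\varrho>0$ and every unit dyadic cube $U$ within distance $\epsilon^{-b}$ of the origin, every $(\epsilon,\varrho)$-chain in $U$ has at most*

$$\epsilon^{-\eta}\big(1+\epsilon^{\nu/(\nu-1)}/\varrho\big)$$

*points.*

*Proof* Fix a large integer $J$, to be specified at the end. Constants may now depend on all data except $\epsilon$ and $\varrho$, and $\epsilon$ is assumed small. Let $M$ be the largest power of two with

$$4\epsilon\le M^{-1-J(\nu-1)}. \tag{9}$$

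Then $M\le\epsilon^{-1/J}$, and $1/\epsilon$ is at most a fixed power of $M$. Put

$$H:=M^{-2/J}\tilde F,\qquad\kappa:=M^{-n-\nu-1},\qquad b':=b\nu+1.$$

Call a dyadic cube *relevant* if it has side $s\ge M^{-J}$ and lies in one of the cubes $U$. The number of relevant cubes is polynomial in $M$.

*Step 1: regularity.* Let $\mathcal E$ be the event that, on every relevant cube $D$,

- $H$ is regular;
- $|H_i|\le\epsilon^{-b'}$ and $\|\nabla H_i\|\le\epsilon^{-b'}$ for all $i$;
- $M^{-2/J}\|w_D\|\le s^{\nu-1}$.

This event has overwhelming probability. Indeed, take $\nu':=\max\{2,\nu-J^{-2}\}$, with $J$ so large that $\nu'>q$. For relevant cubes, $s^{\nu'-\nu}\le M^{1/J}$. By A1 and Taylor's theorem, $H$ is therefore regular on all relevant cubes in $U$ as soon as $\|G\|_{\nu',U}\le cM^{1/J}$. Also, A1 bounds $|f_i|$ and $\|\nabla f_i\|$ by $C(1+\|x\|)^\nu$. The claim follows from the moment bounds in (P1) and (P2), Markov's inequality and a union bound.

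*Step 2: fixing the multiplier.* Suppose that $\mathcal E$ holds, and let $x\in U$ satisfy $\omega_{\tilde F}(x)\le\epsilon$. Take a minimizing multiplier, delete its entries smaller than $\epsilon^{b'+1}/m$, and renormalize. The result $\lambda\in\Delta_m$ satisfies $\|JH(x)^T\lambda\|\le4\epsilon$.

Classify all vectors of $\Delta_m$ whose nonzero entries are at least $\epsilon^{b'+1}/m$ by their support and by the integers $\lfloor\log_{1+\kappa}\lambda_i\rfloor$. Choose one representative of each class. This gives a deterministic set $\mathcal M\subset\Delta_m$ with

$$|\mathcal M|\le\big(C\kappa^{-1}\log(1/\epsilon)\big)^m\le CM^{m(n+\nu+2)}, \tag{10}$$

such that every $x$ as above lies in $Z_H(\mu,\kappa,4\epsilon)$ for some $\mu\in\mathcal M$.

*Step 3: refinement by a factor $M$.* Let $C_0$ be the constant in (7) plus one. Fix $\mu\in\mathcal M$, $v\in\mathbb R^m$, and a relevant cube $D_0$ of side $r=M^{-j}$ with $0\le j<J$. Define

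$$Y(D_0,\mu,v):=\{x\in D_0\cap Z_H(\mu,\kappa,4\epsilon):\ \mu_i|H_i(x)-v_i|\le C_0r^\nu\ \ \forall i\}.$$

The dyadic subcubes of $D_0$ of side $r/M$ will be called *cells*. Let $N$ be the number of cells meeting $Y$. We claim that

$$N\le M^{4n/J}\quad\text{with overwhelming probability, uniformly in }D_0,\mu,v. \tag{11}$$

Fix $k\ge0$ cells $Q_1,\dots,Q_k$, and let $\mathcal Q$ be the event that all of them meet $Y$. Call a dyadic cube $D\subset D_0$ of side at least $r/M$ *free* if the interior of $3D$ misses $Q_1,\dots,Q_k$. At most $3^nk$ cubes of each size are not free. Hence $D_0$ is the union of at most $3^nk$ cells and at most $1+6^nk\log_2M$ maximal free cubes.

Let $D$ be free, of side $s$, and let $N_D$ be the number of its cells that meet $Y$. Since $\psi_D$ vanishes near each $Q_l$, the event $\mathcal Q$ is determined by $G_D$. So is the regularity of $H$ on $D$, because $G-G_D$ is affine there.

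Given $G_D$, the vector $M^{-2/J}w_D$ has density at most $M^{3n/J}s^{-n(\nu-1)}$. Apply Lemma 3 with tolerance $4\epsilon$ and $B=C_0(r/s)^\nu\le C_0M^\nu$. Its hypotheses hold by (9) and the choice of $\kappa$. Every cell of $D$ meeting $Y$ contains a subcube of side $s/M$ meeting $Y$, so

$$\mathbb E[N_D\,1_{\mathcal E}\mid G_D]\le CM^{3n/J}.$$

Multiplying by $1_{\mathcal Q}$ and summing over the decomposition of $D_0$, we obtain

$$\mathbb E[N\,1_{\mathcal E}1_{\mathcal Q}]\le C_kM^{3n/J}\log M\cdot\mathbb P(\mathcal Q).$$

Now sum over all ordered $k$-tuples of cells. Since $N\le M^n$,

$$\mathbb E N^{k+1}\le C_kM^{3n/J}\log M\cdot\mathbb EN^k+M^{n(k+1)}\mathbb P(\mathcal E^c).$$

The last term is bounded, by Step 1. Induction gives $\mathbb EN^k\le C_k'(M^{3n/J}\log M)^k$ for every $k$, and Markov's inequality proves (11).

Let $\mathcal V:=M^{-J\nu}\mathbb Z^m\cap[-2\epsilon^{-b'},2\epsilon^{-b'}]^m$. There are polynomially many triples $(D_0,\mu,v)$ with $v\in\mathcal V$. With overwhelming probability, therefore, $\mathcal E$ holds and $N\le M^{4n/J}$ for all of them. We assume this from now on.

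*Step 4: counting.* Take a chain in $U$, fix $\mu\in\mathcal M$, and keep only the points in $Z_H(\mu,\kappa,4\epsilon)$. Their values under $H$ are totally ordered. By Lemma 1, those lying in a dyadic cube $D_0$ of side $M^{-j}$, with $j<J$, form at most $C$ groups satisfying (7). Each group lies in $Y(D_0,\mu,v)$, where $v\in\mathcal V$ is nearest to the value of $H$ at one of its points. These points are thus covered by $CM^{4n/J}$ cubes of side $M^{-j-1}$.

Repeating this $J$ times, we cover all the retained points by $CM^{4n}$ cubes of side $\ell:=M^{-J}$. Apply Lemma 1 once more in each of these cubes. Along the chain, $\mu^TH$ decreases by at least $M^{-2/J}\varrho$ from one point to the next. Hence each cube contains at most $C(1+M^{2/J}\ell^\nu/\varrho)$ retained points.

The maximality of $M$ in (9) gives $\ell^{\nu-1}\le CM\epsilon$, and so $\ell^\nu\le CM^2\epsilon^{\nu/(\nu-1)}$. Summing over $\mu$ and using (10), we bound the length of the chain by

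$$CM^{C_*}\big(1+\epsilon^{\nu/(\nu-1)}/\varrho\big),\qquad C_*:=m(n+\nu+2)+4n+4.$$

The exponent $C_*$ does not depend on $J$. Since $M\le\epsilon^{-1/J}$, taking $J>C_*/\eta$ finishes the proof. □

## 4 Smoothed complexity of the forward finite-difference method

We first recall the method of [1], written for a general map $H$.

**Algorithm 1** Finite-difference multiobjective steepest descent [1]

**Step 0** Choose $x_0\ne x_1$, $\sigma_1,\beta>0$ and $\theta\in(0,1]$. Put $d_1:=\|x_1-x_0\|$ and $k:=1$.

**Step 1** Put $\sigma:=2\sigma_k$ if $\sigma_k<2\sigma_1$, and $\sigma:=\sigma_k$ otherwise.

**Step 1.1** Compute the forward-difference gradients $g_i$ of $H_i$ at $x_k$, with step $h=\beta\sigma_1d_k/(\sqrt n\,\sigma)$.

**Step 1.2** Choose any $v$ with $-v\in\operatorname{conv}\{g_1,\dots,g_m\}$ and $\max_i\langle g_i,v\rangle\le-\frac{1+\theta}2\|v\|^2$. Put $s_k:=v/\sigma$.

**Step 1.3** Double $\sigma$ and return to Step 1.1 unless

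$$H_i(x_k)-H_i(x_k+s_k)\ge\frac\sigma4\|s_k\|^2-\frac{\sigma_1}4d_k^2,\qquad\forall i\in\mathcal I. \tag{12}$$

**Step 2** Put $x_{k+1}:=x_k+s_k$ and $\sigma_{k+1}:=\sigma/2$. Put $d_{k+1}:=\|s_k\|$ if $s_k\ne0$, and $d_{k+1}:=d_k/2$ otherwise. Increase $k$ and return to Step 1.

The convention for $s_k=0$ only covers a case in which the original method is undefined. The next lemma restates the basic estimates of [1,11] in the language of Definition 1.

**Lemma 5** *Let the gradients of $H$ be $L$-Lipschitz continuous. Then Algorithm 1 generates a descent sequence of order one, with $\alpha=\sigma_1/8$, $e_k=3\sigma_1d_k^2/8$, and $\gamma$ depending only on $L,\beta,\sigma_1$ and an upper bound for $d_1$. Its first $T$ iterations use at most $m(n+1)(2T+C)$ scalar evaluations, where $C=C(L,\beta,\sigma_1)$.*

*Proof* By induction, every trial value satisfies $\sigma\ge2\sigma_1$. The forward-difference error and Step 1.2 give

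$$\|g_i-\nabla H_i(x_k)\|\le\frac{\sqrt nLh}2=\frac{L\beta\sigma_1}{2\sigma}d_k,\qquad\langle g_i,s_k\rangle\le-\frac\sigma2\|s_k\|^2.$$

If $\sigma\ge\bar\sigma:=\max\{L\beta,\,2L+2\sigma_1\}$, it follows that

$$H_i(x_k)-H_i(x_k+s_k)\ge\frac{\sigma-L}2\|s_k\|^2-\frac{\sigma_1}4\big(\|s_k\|^2+d_k^2\big),$$

so (12) holds. Hence no trial value exceeds $2\bar\sigma$.

Put $\delta_k:=\max\{\|s_k\|,d_k\}$. Inequality (3) follows from (12) when $s_k\ne0$, and from $e_{k+1}=e_k/4$ when $s_k=0$. Moreover,

$$\omega_H(x_{k+1})\le\|v\|+L\beta d_k+L\|s_k\|\le(2\bar\sigma+L\beta+L)\delta_k.$$

Together with $d_{k+1}\le\delta_k$, this gives (4). Finally, iteration $k$ makes at most $2+\log_2(\sigma_{k+1}/\sigma_k)$ trials, each costing $m(n+1)$ evaluations, and the logarithms telescope. □

*Remark 1* Suppose that the $p$-th derivatives of $H$ are Lipschitz continuous, and let $T_i(s)$ be the Taylor polynomial of order $p$ of $H_i(x_k+s)-H_i(x_k)$. As in methods of the type studied in [4], let $x_{k+1}-x_k$ minimize $\max_iT_i(s)+\sigma\|s\|^{p+1}$, with $\sigma$ fixed and large. Take $e_k=0$ and $\delta_k=\|x_{k+1}-x_k\|$. Comparison with $s=0$ gives (3), and the optimality condition of the subproblem gives (4). For $p=1$ this is steepest descent with a constant step.

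For a bounded set $K$, let $T_K(\epsilon)$ be the greatest length of a descent sequence of order $p$ for $\tilde F$ that lies in $K$ and has $\omega_{\tilde F}>\epsilon$ at every term. Define $T_K^*(\epsilon)$ in the same way, requiring only the first term to lie in $K$. We are ready for the main result.

**Theorem 1** *Suppose that A1 holds with $\nu\ge p+1$, and let $G$ be a perturbation of smoothness $\nu$. Fix $\alpha,\gamma,\eta>0$ and a bounded set $K$.*

*(a) With $\chi$ as in (2),*
$$\mathbb E\,T_K(\epsilon)=\mathcal O(\epsilon^{-\chi-\eta}).$$

*(b) If $\nu=p+1$, A2 holds, and $|G|$ is bounded by a deterministic constant, then*
$$\mathbb E\,T_K^*(\epsilon)=\mathcal O(\epsilon^{-\eta}).$$

*Both bounds also hold with overwhelming probability, and almost surely for all sufficiently small $\epsilon$.*

*Proof* We prove the bounds with a fixed multiple of $\eta$ in place of $\eta$, which is enough. Consider a sequence of length $T$ as in either definition. Summing (3) gives

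$$\sum_{k<T}\delta_k^{p+1}\le\Gamma. \tag{13}$$

In case (a), we can take $\Gamma=(\gamma+\sup_K\tilde F_1-\inf_K\tilde F_1)/\alpha$, which has finite moments of all orders. In case (b), A2 provides a deterministic $\Gamma$. By (4), $\delta_k>(\epsilon/\gamma)^{1/p}$. Hence, for $\epsilon\le1$,

$$T\le1+C\Gamma\epsilon^{-2},\qquad\sum_{k<T}\delta_k\le\gamma\Gamma/\epsilon. \tag{14}$$

In both cases, then, the sequence stays within distance $C/\epsilon$ of the origin.

With overwhelming probability $\Gamma\le\epsilon^{-\eta}$. By (13), at most $\epsilon^{-(p+2)\eta}$ indices then have $\delta_k>\epsilon^\eta$. Every other index satisfies $\tau/2<\delta_k\le\tau$ for one of the $\mathcal O(\log(1/\epsilon))$ powers of two $\tau$ in $[(\epsilon/\gamma)^{1/p},2\epsilon^\eta]$.

Fix such a $\tau$ and a unit dyadic cube $U$. List the indices with $\tau/2<\delta_k\le\tau$ and $x_{k+1}\in U$, and keep every $\lceil2^{p+1}(\gamma+1)/\alpha\rceil$-th one. For consecutive retained indices $k<k'$, (3) and (4) give

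$$\tilde F_i(x_{k'+1})\le\tilde F_i(x_{k+1})+\gamma\tau^{p+1}-(\gamma+1)\tau^{p+1}.$$

The retained points therefore form a $(\gamma\tau^p,\tau^{p+1})$-chain.

Apply Lemma 4 with $b=2/\eta$ at each tolerance $\gamma\tau^p$. These tolerances lie between $\epsilon$ and $C\epsilon^\eta$. The conclusions thus hold simultaneously with overwhelming probability, and they cover all the cubes visited. Each list has at most

$$C\epsilon^{-\eta}\big(1+\tau^{p/(\nu-1)-1}\big)\le C\epsilon^{-\chi-\eta}$$

indices. If the sequence meets $N_0$ unit dyadic cubes, it follows that

$$T\le1+\epsilon^{-(p+2)\eta}+CN_0\,\epsilon^{-\chi-2\eta}. \tag{15}$$

In case (a), $N_0\le C$, which gives the required bound. In case (b), $\chi=0$. By Hölder's inequality and (13),

$$N_0\le C\Big(1+\sum_{k<T}\delta_k\Big)\le CT^{p/(p+1)}.$$

Substitution into (15) yields $T\le C\epsilon^{-2(p+1)\eta}$.

The event on which these estimates hold does not depend on the sequence. By (14) and the Cauchy–Schwarz inequality, its complement contributes $\mathcal O(1)$ to the expectation. The almost sure statement follows from the Borel–Cantelli lemma along $\epsilon=2^{-j}$ and monotonicity in $\epsilon$. □

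For Algorithm 1, the theorem gives the following evaluation bounds.

**Corollary 1** *Suppose that $F$ has Lipschitz continuous gradients and satisfies A2. Let $G$ be given by (5), with any $\varsigma>0$, and let $K$ be bounded. Let $\mathcal{FE}(\epsilon)$ be the largest number of evaluations that Algorithm 1, applied to $\tilde F$, makes before reaching $\omega_{\tilde F}\le\epsilon$, over all $x_0,x_1\in K$ and all choices in Step 1.2. Then, for every $\eta>0$:*

*(a) If $\nu=2$, then $\mathbb E\,\mathcal{FE}(\epsilon)=\mathcal O(\epsilon^{-\eta})$.*

*(b) If $\nu>2$, A1 holds, and some $f_i$ is coercive, then $\mathbb E\,\mathcal{FE}(\epsilon)=\mathcal O\big(\epsilon^{-\frac{\nu-2}{\nu-1}-\eta}\big)$.*

*Proof* Since $\|G\|_2\le C\varsigma$, Lemma 5 applies with deterministic constants. Part (a) follows from Theorem 1(b). In part (b), inequality (3) keeps the iterates in a fixed sublevel set of the coercive objective, so Theorem 1(a) applies. □

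## 5 Slow starting points

We now show that the exponent (2) cannot be reduced. The lower bound holds for every sufficiently small perturbation of the given smoothness and for every descent sequence.

**Theorem 2** *Let $p+1<\nu\le\min\{m,n\}+1$ and $\alpha>0$. There are a smooth compactly supported map $F$ and a number $\rho>0$ with the following property. Suppose that $\|H\|_\nu<\infty$ and $\|H-F\|_{C^q}\le\rho$. Then there is $c>0$ such that, for every small $\epsilon$, some starting point $x_1$ forces every descent sequence of order $p$ with $e_1\le\epsilon^2$ to satisfy*

$$\|x_k\|\le1\quad\text{and}\quad\omega_H(x_k)>\epsilon\qquad\text{for all }k\le c\,\epsilon^{-\chi}.$$

*Proof* The hypotheses give $2\le p+1\le q\le\min\{m,n\}$. Write $x=(t,y,z)\in\mathbb R\times\mathbb R^{q-1}\times\mathbb R^{n-q}$, and put $y_q:=-\sum_{i<q}y_i$. There is $c_0>0$ such that $\max_{i\le q}y_i\ge c_0\|y\|$. Following Morin's normal form [13], let

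$$g^0:=t^{q+1}+\sum_{j=1}^{q-1}y_jt^j+\|z\|^2,\qquad f_i:=\begin{cases}g^0+y_i,&i\le q,\\ g^0+t,&i>q.\end{cases}$$

Multiply these functions by a smooth cutoff equal to one near the origin. It suffices to prove the theorem for this $F$ and all sufficiently large $\alpha$. The general case follows on multiplying $F$ and $\rho$ by a small constant. Below, $C$ is independent of $H$ and $\alpha$, whereas $C_H$ may depend on them.

*Step 1: a flat point.* Put $g:=q^{-1}\sum_{i\le q}H_i$. For small $\rho$, the functions $t,\,H_1-g,\dots,H_{q-1}-g,\,z$ are coordinates of smoothness $\nu$ near the origin, and they distort lengths by at most a factor of two. We call them $(t,y,z)$ again and work in a fixed small box $\mathcal B$ centered at the origin.

In these coordinates, $H_i=g+y_i$ for $i\le q$, and $g$ is $C^q$-close to $g^0$. For $i>q$, the difference $H_i-g$ is $C^1$-close to $t$. In particular,

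$$\nabla_z^2g\succeq I,\qquad\|\nabla_z\partial_tg\|\le1. \tag{16}$$

Let $\bar z(t,y)$ minimize $g$ in $z$, and put $\phi(t,y):=g(t,y,\bar z(t,y))$. By the implicit function theorem, $\bar z$ has smoothness $\nu-1$ and is $C^{q-1}$-close to zero. Since $\nabla\phi=\nabla_{t,y}g(t,y,\bar z)$, the function $\phi$ has smoothness $\nu$ and is $C^q$-close to $g^0(t,y,0)$. Choosing first $\mathcal B$ and then $\rho$ small, we ensure that

$$\|\nabla_y\phi\|\le c_0/2,\qquad\partial_{y_1}\partial_t\phi\ge1/2. \tag{17}$$

When $H=F$, the map $(t,y)\mapsto(\partial_t\phi,\dots,\partial_t^q\phi)$ has a nondegenerate zero at the origin. By stability of the Brouwer degree, for general $H$ it has a zero $(t^*,y^*)$ near the origin. Taylor's theorem and $q-1\ge p$ give

$$|\partial_t\phi(t,y^*)|\le\min\{C_H|t-t^*|^{\nu-1},\ C|t-t^*|^p\}. \tag{18}$$

*Step 2: a region without $\epsilon$-critical points.* Let $\hat y:=y^*+(16\epsilon,0,\dots,0)$ and $x_1:=(t^*,\hat y,\bar z(t^*,\hat y))$. Put $\ell:=(\epsilon/C_H)^{1/(\nu-1)}$, with $C_H$ as in (18). By (17) and (18), there is $c_1>0$ such that

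$$\partial_t\phi(t,y)\ge6\epsilon\qquad\text{if }|t-t^*|\le\ell\text{ and }\|y-\hat y\|\le c_1\epsilon. \tag{19}$$

At a point of $\mathcal B$ satisfying these two conditions, let $\zeta$ be the unit vector along $z-\bar z$, or zero if $z=\bar z$. By (16), the derivative of $g$ along $(1,0,\zeta)$ is at least $\partial_t\phi$. The derivative of each $H_i-g$ along this vector is nonnegative. The vector has length at most $2\sqrt2$ in the original coordinates, so $\omega_H>\epsilon$ at the point.

*Step 3: the time needed to leave the region.* Put $S_k:=\alpha\sum_{l<k}\delta_l^{p+1}$. Suppose that $x_k=(t,y,z)\in\mathcal B$, and put $u:=|t-t^*|$. Summing (3) and maximizing over $i\le q$ gives

$$g(x_k)-g(x_1)+c_0\|y-\hat y\|\le\epsilon^2-S_k.$$

Combining this with (16)–(18), we obtain

$$S_k+\frac{c_0}2\|y-\hat y\|+\frac12\|z-\bar z(t,y)\|^2\le\epsilon^2+C\epsilon u+\min\{C_Hu^\nu,Cu^{p+1}\}. \tag{20}$$

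If $u\le\ell$, the right side is $o(\epsilon)$. The iterate then lies in the region (19) and within $o(1)$ of $x_1$. Since $H$ is bounded and $\alpha$ is large, (3) makes every step short, so the next iterate is again in $\mathcal B$. By induction, all iterates have the required properties until $u$ first exceeds $\ell$.

Suppose that this happens at index $k$. If $u>2\ell$, then $\delta_{k-1}\ge u/4$, and (20) implies

$$\alpha(u/4)^{p+1}\le\epsilon^2+C\epsilon u+Cu^{p+1}.$$

This is impossible for large $\alpha$ and small $\epsilon$, because $\epsilon=o(\ell^p)$. Thus $u\le2\ell$, and (20) gives $S_k\le C_H\epsilon\ell$. By Hölder's inequality,

$$(\ell/2)^{p+1}\le\Big(\sum_{l<k}\delta_l\Big)^{p+1}\le(k-1)^pS_k/\alpha.$$

Therefore $k-1$ is at least a constant multiple of $\ell\,\epsilon^{-1/p}$, and hence of $\epsilon^{-\chi}$. □

*Remark 2* For small $\varsigma$, every outcome of (5) satisfies the hypotheses of Theorem 2. The theorem applies to the methods of Remark 1, and to Algorithm 1 when $\|x_1-x_0\|$ is at most a small multiple of $\epsilon$. The exponent in Theorem 1(a) is therefore optimal for $p+1\le\nu\le\min\{m,n\}+1$. In particular, when $m,n\ge2$, Corollary 1(a) fails for $C^2$-small perturbations with a Hölder continuous Hessian.

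We close with the problem used in the experiment of [1]. In the coordinates $x=(\pi+u,\pi/2+t)$ it reads $F=b\,(\cos a,\sin a)$, where

$$a=a^*-0.698\sin u-0.436(1-\cos t),\qquad a^*=1.221,\qquad b=1-\tfrac12\cos u.$$

**Proposition 1** *For this problem and any $\alpha>0$, there is $c>0$ with the following property. For every small $\epsilon$, some starting point near $(\pi,\pi/2)$ forces every descent sequence of order one with $e_1\le\epsilon^2$ to satisfy $\omega_F(x_k)>\epsilon$ for all $k\le c\,\epsilon^{-2/3}$.*

*Proof* Let $F^*:=\frac12(\cos a^*,\sin a^*)$. We always have $b\ge\frac12$ and $a\in[-0.349,1.919]$. The cosine is positive and concave on $[-0.349,a^*]$, with $\cos0.349>\cos a^*$. The sine is positive and concave on $[a^*,1.919]$, with $\sin1.919>\sin a^*$ because $1.919<\pi-a^*$. Hence

$$\max_i\big(f_i(x)-F_i^*\big)\ge c\,|a(x)-a^*|\qquad\text{for all }x.$$

For small $\ell>0$, start at $t=\ell$ and at the small value of $u$ for which $a=a^*$. Then $|u|\le C\ell^2$, so $F(x_1)\le F^*+C\ell^4\mathbf 1$. If $e_1\le\ell^4$, summing (3) gives

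$$c\,|a(x_k)-a^*|+\alpha\sum_{l<k}\delta_l^2\le C\ell^4.$$

By the Cauchy–Schwarz inequality, $\|x_k-x_1\|\le\ell/2$ for $k\le c\,\ell^{-2}$. These iterates have $\ell/2\le t\le3\ell/2$, and the formula for $a$ then gives $|\sin u|\ge c\,\ell^2$. Since $JF$ is bounded,

$$\omega_F(x_k)\ge c\,|\det JF(x_k)|=0.218\,c\,b\,|\sin u\sin t|\ge c'\ell^3.$$

Taking $\ell$ to be a large multiple of $\epsilon^{1/3}$ completes the proof. □

The point $(\pi,\pi/2)$ is a crossing of two lines of Pareto-critical points. Proposition 1 shows that it causes slow runs of the kind reported in [1], although it makes no claim about the individual runs of that experiment.

## 6 Conclusion

In fixed dimension and under the assumptions of [1], an arbitrarily $C^2$-small random perturbation reduces the evaluation bound for the finite-difference method from order $\epsilon^{-2}$ to order $\epsilon^{-\eta}$, for every $\eta>0$. For smoother objectives and perturbations, and for iterates in a bounded set, methods of order $p$ have exponent at most $1/p-1/(\nu-1)$. This is exact for $p+1\le\nu\le\min\{m,n\}+1$. Within that range, greater smoothness makes the worst starting point slower, because flatter degenerate points survive the perturbation.

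Three questions remain. We have not shown optimality for $\nu>\min\{m,n\}+1$. Our constants grow rapidly with $m$, $n$ and $1/\varsigma$, and we do not know whether $\epsilon^{-\eta}$ can be replaced by a power of $\log(1/\epsilon)$. Finally, the lower bounds concern the worst starting point, so they do not determine the distribution of the running time from a random one.
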